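# Damping the Seesaw: Residual-Sampled Block Kaczmarz with Blocks of $O(k^2)$ Rows Converges at a Rate Free of the $k$ Largest Singular Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Randomized Greedy Double Block Extended Kaczmarz (RGDBEK) algorithm samples its blocks from the residual in order to reduce the seesaw effect. We show that this sampling alone can seesaw at the worst-case rate of steepest descent, but that a scalar step length changes the rate qualitatively. Each block correction is multiplied by $1/P$, and is shortened further if it would change the residual by a relative amount above $P^{-1/2}$. For a consistent system with nonzero singular values $\sigma_1\ge\dots\ge\sigma_{\min}$ and rank above $2k$, take $P=80k$ and exactly solved blocks of $O(k^2)$ rows. The expected relative square residual then falls below $\varepsilon$ within $\lceil\Lambda\log(\Lambda/\varepsilon)\rceil$ iterations, where
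$$\Lambda=O\Big(k+\frac{1}{k\sigma_{\min}^2}\sum_{j>k}\sigma_j^2\Big).$$
The $k$ largest singular values do not appear, even inside the logarithm. The method uses no preconditioner, leverage scores or stored directions. The hidden constants are absolute but large. The rate extends to least-squares problems, in terms of the row-normalized and column-normalized matrices. We prove that the additive term $k$ is unavoidable for rules that use only violated rows. We also give systems on which the lazy averaging of parallel RGDBEK speeds up the row iteration by an unbounded factor.

## 1 Introduction

Tomography, image restoration and discretized differential equations all lead to linear systems
$$Ax=b,\qquad A\in\mathbb R^{m\times n},\quad b\in\mathbb R^m,\tag{1}$$
that are often too large to factorize. The *Kaczmarz algorithm* [1] solves such a system by projecting onto one equation at a time.

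Strohmer and Vershynin [2] obtained a linear rate for the *Randomized Kaczmarz* method, which samples rows by their squared norms. The *Greedy Randomized Kaczmarz* method of Bai and Wu [3] and the *Greedy Block Kaczmarz* method of Niu and Zheng [4] instead favor rows with large residuals. Residual-weighted sampling was analyzed by Steinerberger [5], Gower et al. [6] and Coleman [7]. For inconsistent systems, Zouzias and Freris [8] added a column iteration, and Needell et al. [9] used blocks of both rows and columns.

Panchal and Behera [10] combined these ideas in the *Randomized Greedy Double Block Extended Kaczmarz (RGDBEK)* algorithm. Its row and column updates are instances of one step for a consistent system $Mx=f$. With $r=f-Mx$, a block $S$ of rows is sampled with probabilities $r_i^2/\|r\|^2$, and
$$x\leftarrow x+\delta,\qquad \delta=M_S^\dagger r_S.\tag{2}$$
Here $M_S$ consists of the rows in $S$, and $\|\cdot\|$ is the Euclidean or spectral norm.

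The sampling is meant to reduce the *seesaw effect*, in which the residual passes back and forth between groups of equations. However, an exact projection sets the residual of its block to zero, so two consecutive blocks never share a row. Two nearly parallel groups of rows may therefore never be solved together.

The parallel experiments in [10] point to another remedy. There the corrections of $P$ processes are averaged, so each is multiplied by $1/P$. The iteration counts mostly fell, and the authors attributed this to a weaker seesaw effect, without proof. Raydan and Svaiter [11] had observed a related benefit of relaxation for steepest descent. Coleman [12] found that under-relaxation stabilizes asynchronous residual sampling, at a cost in speed. We ask how much a shorter step can provably gain.

A benchmark comes from solvers that are insensitive to large singular values. Let $\sigma_1\ge\dots\ge\sigma_{\min}>0$ be the nonzero singular values of $M$, and put
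$$\tau_k=\sum_{j>k}\sigma_j^2 .$$
Volume sampling of $2k$ rows needs $O(1+\tau_k/(k\sigma_{\min}^2))$ iterations per digit [13, 14]. Related rates hold for Gaussian sketches [15] and for uniform sampling after a randomized Hadamard transform [14, 16]. Lok and Rebrova [17] obtain such a rate by first computing a low-rank approximation. Each of these methods mixes the rows or extracts the leading part of the spectrum by a separate computation. Another way to use past information is to store search directions, as in Sun et al. [18]. To our knowledge, no rate of this type was known for general matrices when the block is chosen from the current residual alone and nothing is stored.

We obtain such a rate by replacing (2) with
$$x\leftarrow x+\omega\delta,\qquad \omega=\min\Big\{\frac1P,\ \frac{\|r\|}{\sqrt P\,\|M\delta\|}\Big\}.\tag{3}$$
The contributions are as follows.

1. For $P\ge40k$ and blocks of $s\ge C_0(k+1)P$ rows, where $C_0$ is an absolute constant, iteration (3) converges at a rate that does not involve $\sigma_1,\dots,\sigma_k$ (Theorem 2.5). With $s=O(k^2)$, it matches the volume sampling bound above up to a constant factor and an additive $O(k)$ (Corollary 2.6).
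2. The damped double block algorithm converges to $A^\dagger b$ at the corresponding rate. The system may be inconsistent and rank deficient, and no assumption is made on the conditioning of the blocks (Theorem 2.7).
3. The guarantee fails for exact projections, for row-norm sampling, and for every fixed step length in $(0,1)$. The additive term $k$ is optimal among methods that use only violated rows (Theorem 3.1).
4. On an explicit family of systems, the fixed step $1/P$ of [10] reduces the number of row iterations by an unbounded factor, already for $P=2$ (Theorem 4.1).

These results concern iteration counts with exact block solves. Our blocks are larger than those of volume sampling, and we do not claim a better operation count than [14, 16].

Section 2 presents the algorithm and its convergence analysis. Section 3 gives the lower bounds, Section 4 treats the parallel update, and Section 5 concludes.

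## 2 Proposed Algorithm

The basic step has two parameters, a sample size $s$ and a damping parameter $P\ge1$.

> **Algorithm 1.** Damped step, $\mathrm{Step}(M,f,x;s,P)$
>
> 1. Compute $r=f-Mx$. If $r=0$, return $x$.
> 2. Draw $i_1,\dots,i_s$ independently with probabilities $p_i=r_i^2/\|r\|^2$.
> 3. Let $S$ be any set of rows containing $i_1,\dots,i_s$.
> 4. Compute $\delta=M_S^\dagger r_S$ and $\omega=\min\{1/P,\ \|r\|/(\sqrt P\,\|M\delta\|)\}$.
> 5. Return $x+\omega\delta$.

For a consistent system, $M\delta$ agrees with $r$ on $S$. Hence $M\delta\ne0$ and $\omega$ is well defined.

To solve (1), assume that $A$ has no zero row or column. Let $D_{\rm r}$ and $D_{\rm c}$ be the positive diagonal matrices for which $A_{\rm r}=D_{\rm r}A$ and $A_{\rm c}=D_{\rm c}A^\top$ have unit rows.

> **Algorithm 2.** Damped RGDBEK
>
> Set $x_0=0$ and $z_0=b$. For $t=0,1,\dots$:
>
> 1. $z_{t+1}=\mathrm{Step}(A_{\rm c},\,0,\,z_t;\ s_{\rm c},P)$.
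> 2. $x_{t+1}=\mathrm{Step}(A_{\rm r},\,D_{\rm r}(b-z_{t+1}),\,x_t;\ s_{\rm r},P)$.

**Remark 2.1.** Line 3 of Algorithm 1 covers successive sampling without replacement. Continue the independent draws until $s$ distinct rows, or all rows with nonzero residual, have appeared. The resulting block contains the first $s$ draws. With $s_{\rm r}=\eta m$, $s_{\rm c}=\eta n$ for a fraction $\eta\in(0,1)$, and with $\omega$ replaced by $1$, Algorithm 2 is RGDBEK.

**Remark 2.2.** The product $M\delta$ also updates the residual, so the step length costs only one additional norm. The integer $k$ in the results below belongs to the analysis. The bounds hold simultaneously for all $k$ admitted by $s$ and $P$.

We first prove two lemmas. The first says that a vector which vanishes on the sample has little overlap with the sampling distribution. It is an $\ell_1$ relative of the sampling principle in Clarkson's algorithm [19], and its proof is a standard empirical process argument.

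**Lemma 2.3 (Overlap lemma).** *Let $Z\in\mathbb R^{m\times d}$ be fixed, and draw $i_1,\dots,i_s$ independently from a probability vector $p$. There is a random variable $X\ge0$ with*
$$\mathbb E X^2\le 16\|Z\|_F^2/s$$
*such that, simultaneously for all $\xi$ for which $Z\xi$ vanishes at $i_1,\dots,i_s$,*
$$\sum_i\sqrt{p_i}\,|(Z\xi)_i|\le X\|\xi\|.$$

*Proof.* Let $\zeta_j$ be row $i_j$ of $Z$ divided by $\sqrt{p_{i_j}}$. For fixed $\xi$,
$$\mathbb E|\langle\zeta_1,\xi\rangle|=\sum_i\sqrt{p_i}\,|(Z\xi)_i|,\qquad \mathbb E\|\zeta_1\|^2\le\|Z\|_F^2 .$$
Define
$$X=\sup_{\|\xi\|\le1}\Big|\frac1s\sum_{j=1}^s|\langle\zeta_j,\xi\rangle|-\sum_i\sqrt{p_i}\,|(Z\xi)_i|\Big|.$$
If $Z\xi$ vanishes on the sample, the first sum is zero, and the claimed inequality follows by homogeneity.

Let $\epsilon_j$ be independent random signs. We use two classical facts. Symmetrization [20, Lemma 2.3.1] states that, for a class of functions $F$,
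$$\mathbb E\sup_F\Big|\sum_j\big(F(\zeta_j)-\mathbb EF(\zeta_j)\big)\Big|^2\le4\,\mathbb E\sup_F\Big|\sum_j\epsilon_jF(\zeta_j)\Big|^2 .$$
The contraction principle [21, Theorem 4.12] gives, for bounded $T\subset\mathbb R^s$,
$$\mathbb E\sup_{a\in T}\Big|\sum_j\epsilon_j|a_j|\Big|^2\le4\,\mathbb E\sup_{a\in T}\Big|\sum_j\epsilon_ja_j\Big|^2 .$$
Applying the first, and then the second conditionally on the sample, we get
$$\mathbb EX^2\le\frac{16}{s^2}\,\mathbb E\Big\|\sum_j\epsilon_j\zeta_j\Big\|^2\le\frac{16\|Z\|_F^2}{s}.\qquad\blacksquare$$

This lemma describes the seesaw. When a large block makes little progress, the residual after the exact projection is nearly disjoint from the old residual. The damped step produces a convex combination of the two, so both groups of rows remain visible to the sampler. We now construct a potential that rewards this.

Let $U\in\mathbb R^{m\times k}$ have orthonormal columns. Its squared row norms $\ell_i$ are its leverage scores, and $\sum_i\ell_i=k$. Define
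$$h(a,q)=\frac{qa^2}{q+a^2}\quad(q>0),\qquad h(a,0)=0,\qquad q_i(r)=\frac{2\ell_i\|r\|^2}{P},$$
and
$$N(r)=2\|r\|^2-20\sum_ih\big(r_i,q_i(r)\big).\tag{4}$$
Note that
$$\tfrac12\min\{a^2,q\}\le h(a,q)\le\min\{a^2,q\}.\tag{5}$$
Thus row $i$ lowers $N$ by carrying residual, up to a cap proportional to its leverage score. The algorithm never computes $U$ or $N$.

**Lemma 2.4 (Potential inequality).** *Let $P\ge40k$. For all $r,y\in\mathbb R^m$ and $\lambda\in\mathbb R$,*
$$\|r\|^2\le N(r)\le2\|r\|^2,\qquad N(\lambda r)=\lambda^2N(r),$$
*and*
$$N(r+y)\le N(r)+2\|y\|^2-20\sum_ih\big(y_i,q_i(r)\big)+46\sum_i|r_i||y_i|.\tag{6}$$

*Proof.* Homogeneity is immediate. The two bounds on $N$ follow from (5) and $20\sum_iq_i(r)=40k\|r\|^2/P\le\|r\|^2$.

For $q>0$,
$$\partial_qh=\frac{a^4}{(q+a^2)^2}\in[0,1],\qquad \partial_a^2h=\frac{2q^2(q-3a^2)}{(q+a^2)^3}\in[-\tfrac12,2].$$
Since $h(0,q)=0$, integrating the second derivative over a rectangle gives
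$$h(a+a',q)\ge h(a,q)+h(a',q)-2|a||a'|.$$
This also holds for $q=0$.

Put $I=\sum_i|r_i||y_i|$. Then
$$\|r\|^2-2I\le\|r+y\|^2\le\|r\|^2+\|y\|^2+2I .$$
The lower bound gives $q_i(r+y)\ge q_i(r)-4\ell_iI/P$. Using $0\le\partial_qh\le1$ and $4k/P\le1/10$, we obtain
$$\begin{aligned}\sum_ih\big(r_i+y_i,q_i(r+y)\big)&\ge\sum_ih\big(r_i+y_i,q_i(r)\big)-\frac I{10}\\&\ge\sum_ih\big(r_i,q_i(r)\big)+\sum_ih\big(y_i,q_i(r)\big)-\frac{21}{10}I .\end{aligned}$$
Substituting this and the upper bound on $\|r+y\|^2$ into (4) proves (6). $\blacksquare$

We can now state the main theorem. Fix $C_0=3\cdot10^5$, a constant that we have not tried to optimize. For $1\le k<\operatorname{rank}(M)$, define
$$\Lambda_k(M,s)=4P+\frac1{\sigma_{\min}^2}\Big(58\,\sigma_{k+1}^2+\frac{C_0P}{2s}\,\tau_k\Big).$$
For $f\ne Mx_0$, write $\mathrm{RSE}_t=\|f-Mx_t\|^2/\|f-Mx_0\|^2$. When $x_0=0$, this is the relative square error used as a stopping criterion in [10].

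**Theorem 2.5 (Convergence of damped residual sampling).** *Let $Mx=f$ be consistent, let $x_0$ be arbitrary, and let $x^\star$ be the solution nearest to $x_0$. Suppose that*
$$1\le k<\operatorname{rank}(M),\qquad P\ge40k,\qquad s\ge C_0(k+1)P .$$
*Put $\Lambda=\Lambda_k(M,s)$. Then the iterates $x_{t+1}=\mathrm{Step}(M,f,x_t;s,P)$ satisfy the following.*

*a) Residual convergence:*
$$\mathbb E\|f-Mx_t\|^2\le\frac{\Lambda}{2P}\Big(1-\frac1\Lambda\Big)^t\|f-Mx_0\|^2 .$$

*b) Solution convergence:*
$$\mathbb E\|x_t-x^\star\|^2\le\Big(1-\frac1\Lambda\Big)^t\Big(\|x_0-x^\star\|^2+\frac{P\,\|f-Mx_0\|^2}{\sigma_{k+1}^2}\Big).$$

*Proof.* Let $U$ contain $k$ leading left singular vectors of $M$, and let $N$ be the corresponding potential (4). Put $B=(\mathbf I-UU^\top)M$, so that $\|B\|=\sigma_{k+1}$ and $\|B\|_F^2=\tau_k>0$. Define
$$\beta=\frac{C_0P\tau_k}{s},\qquad\gamma=\frac{29\sigma_{k+1}^2+\beta/4}{P},\qquad\Psi(e)=\gamma\|e\|^2+N(Me).$$
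Every error $x^\star-x_t$ lies in the row space of $M$. We show that one step from any error $e$ in this space produces an error $e'$ with
$$\mathbb E\,\Psi(e')\le(1-1/\Lambda)\,\Psi(e).\tag{7}$$
The case $e=0$ is trivial, so let $r=Me\ne0$.

*Step 1: the update.* Write
$$\Delta=\omega\delta,\qquad w=M\Delta,\qquad y=\omega r-w .$$
The vector $y$ vanishes on $S$, and the new residual is
$$r'=r-w=(1-\omega)r+y .$$
The choice of $\omega$ gives $\omega\le1/P$ and $\|w\|^2\le\|r\|^2/P$, with equality in at least one of them. Hence
$$\omega\|r\|^2+\|w\|^2\ge\|r\|^2/P .\tag{8}$$
Moreover, $\delta=M_S^\dagger M_Se$ is an orthogonal projection of $e$. Therefore
$$\|e'\|^2=\|e\|^2-\omega(2-\omega)\|\delta\|^2\le\|e\|^2-\frac{\|\Delta\|^2}{\omega}\le\|e\|^2-P\|\Delta\|^2 .\tag{9}$$

*Step 2: the change of the potential.* Since $w=UU^\top w+B\Delta$, we can write $y=u+g$ with
$$u=-UU^\top w,\qquad g=\omega r-B\Delta .$$
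Let $q_i=q_i((1-\omega)r)$. Since $(1-\omega)^2\ge1/2$, the Cauchy–Schwarz inequality gives
$$u_i^2\le\ell_i\|w\|^2\le\ell_i\|r\|^2/P\le q_i .$$
This is the purpose of the second term in the step length. It follows that $|u_i|\le\min\{|y_i|,\sqrt{q_i}\}+|g_i|$. By (5),
$$u_i^2\le4h(y_i,q_i)+2g_i^2 .$$
Summing over $i$ and using $\|y\|^2\le2\|u\|^2+2\|g\|^2$, we get
$$2\|y\|^2-20\sum_ih(y_i,q_i)\le-\|u\|^2+14\|g\|^2 .$$
Now $\|u\|^2=\|w\|^2-\|B\Delta\|^2$ and $\|g\|^2\le2\omega^2\|r\|^2+2\|B\Delta\|^2$. So the right-hand side is at most
$$-\|w\|^2+28\omega^2\|r\|^2+29\sigma_{k+1}^2\|\Delta\|^2 .$$

Lemma 2.4 gives $N((1-\omega)r)\le N(r)-\omega(2-\omega)\|r\|^2$. Apply (6) to the pair $(1-\omega)r$ and $y$, and put $I=\sum_i|r_i||y_i|$. This yields
$$N(r')\le N(r)-\omega(2-29\omega)\|r\|^2-\|w\|^2+29\sigma_{k+1}^2\|\Delta\|^2+46I .$$
As $\omega\le1/40$, we have $2-29\omega\ge1$. By (8),
$$N(r')\le N(r)-\frac{\|r\|^2}P+29\sigma_{k+1}^2\|\Delta\|^2+46I .\tag{10}$$

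*Step 3: the overlap.* Define
$$Z=\Big[\ \frac r{\|r\|},\ \ -U,\ \ -\frac B{\sqrt\beta}\ \Big],\qquad \xi=\big(\omega\|r\|,\ U^\top w,\ \sqrt\beta\,\Delta\big).$$
Then $Z\xi=y$. The matrix $Z$ is fixed before the sample is drawn, and
$$\|Z\|_F^2=1+k+\frac s{C_0P}\le\frac{2s}{C_0P}.$$
The vector $\xi$ depends on the sample, which Lemma 2.3 permits. Since $\sqrt{p_i}=|r_i|/\|r\|$, that lemma gives
$$I\le X\|r\|\|\xi\|,\qquad\mathbb EX^2\le\frac{32}{C_0P}.$$
Also,
$$\|\xi\|^2\le\Big(\frac1{P^2}+\frac1P\Big)\|r\|^2+\beta\|\Delta\|^2\le\frac{41}{40P}\|r\|^2+\beta\|\Delta\|^2 .$$
Using $aa'\le a^2+a'^2/4$, we obtain
$$46I\le\Big(46^2X^2+\frac{41}{160P}\Big)\|r\|^2+\frac\beta4\|\Delta\|^2 .\tag{11}$$

*Step 4: the contraction.* Add $\gamma$ times (9) to (10), and insert (11). By the choice of $\gamma$, the terms in $\|\Delta\|^2$ cancel. This leaves
$$\Psi(e')\le\Psi(e)-\Big(\frac{119}{160P}-46^2X^2\Big)\|r\|^2 .$$
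Since $119/160>0.74$ and $32\cdot46^2/C_0<0.23$, taking expectations gives
$$\mathbb E\,\Psi(e')\le\Psi(e)-\frac{\|r\|^2}{2P}.$$
Finally, $\|r\|\ge\sigma_{\min}\|e\|$, so
$$\|r\|^2\le\Psi(e)\le\Big(2+\frac\gamma{\sigma_{\min}^2}\Big)\|r\|^2=\frac\Lambda{2P}\|r\|^2 .\tag{12}$$
This proves (7).

Iterating (7) and using (12) gives a). Part b) follows from $\|e\|^2\le\Psi(e)/\gamma\le\|e\|^2+2\|r\|^2/\gamma$ and $\gamma\ge29\sigma_{k+1}^2/P$. $\blacksquare$

**Corollary 2.6.** *Let $Mx=f$ be consistent, let $k\ge1$, and let $0<\varepsilon<1$.*

*a) Suppose that $\operatorname{rank}(M)>2k$, $P=80k$ and $s\ge C_0(2k+1)P$. Then $\mathbb E\,\mathrm{RSE}_t\le\varepsilon$ for all $t\ge\Lambda\log(\Lambda/\varepsilon)$, where*
$$\Lambda=320k+\frac{59\,\tau_k}{k\,\sigma_{\min}^2}.$$

*b) Suppose that $\operatorname{rank}(M)=k+1$, $P=40k$ and $s\ge C_0(k+1)P$. Then, whatever the condition number of $M$,*
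$$\mathbb E\,\mathrm{RSE}_t\le3\exp\Big(-\frac t{160k+59}\Big).$$

*Proof.* For a), apply Theorem 2.5 with $2k$ in place of $k$. Use $\sigma_{2k+1}^2\le\tau_k/k$, $\tau_{2k}\le\tau_k$ and $C_0P/(2s)\le1/(4k)$.

For b), we have $\tau_k=\sigma_{k+1}^2=\sigma_{\min}^2$. Hence $\Lambda_k(M,s)\le160k+59\le6P$. $\blacksquare$

We next treat the double block algorithm. The right-hand side of its row iteration moves, but it always stays in the range of $A$.

**Theorem 2.7 (Convergence of damped RGDBEK).** *Let $A$ have no zero row or column, and let $b$ be arbitrary. Suppose that $1\le k<\operatorname{rank}(A)$, $P\ge40k$ and $s_{\rm r},s_{\rm c}\ge C_0(k+1)P$. Put $z^\star=(\mathbf I-AA^\dagger)b$ and*
$$\Lambda=\max\{\Lambda_k(A_{\rm r},s_{\rm r}),\ \Lambda_k(A_{\rm c},s_{\rm c})\},$$
$$K=\|b\|^2+\frac{P\|A_{\rm c}b\|^2}{\sigma_{k+1}^2(A_{\rm c})},\qquad L=\|A^\dagger\|+\frac{5\sqrt P\,\|D_{\rm r}\|}{\sigma_{k+1}(A_{\rm r})}.$$
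*Then Algorithm 2 satisfies*

*a) $\ \mathbb E\|z_t-z^\star\|^2\le K(1-1/\Lambda)^t$,*

*b) $\ \mathbb E\|x_t-A^\dagger b\|^2\le K\big(\|A^\dagger\|+Lt\big)^2(1-1/\Lambda)^t$.*

*Proof.* The solution of $A_{\rm c}z=0$ nearest to $b$ is $z^\star$, and $\|b-z^\star\|\le\|b\|$. So a) follows from Theorem 2.5 b).

Every increment of $z_t$ lies in the range of $A$, and hence so does $b-z_t$. Thus $\bar x_t=A^\dagger(b-z_t)$ solves $A_{\rm r}x=D_{\rm r}(b-z_t)$. Both $\bar x_t$ and $x_t$ lie in the row space of $A$.

Take $N$, $\gamma$ and $\Psi$ from the proof of Theorem 2.5 with $M=A_{\rm r}$, and put $\Phi=(\Psi/\gamma)^{1/2}$. Dropping the negative term in (6) gives
$$N(r+y)\le N(r)+46\|r\|\|y\|+2\|y\|^2\le\big(\sqrt{N(r)}+23\|y\|\big)^2 .$$
The triangle inequality in $\mathbb R^2$ then shows that
$$\Phi(e+d)\le\Phi(e)+\|d\|+23\|A_{\rm r}d\|/\sqrt\gamma .$$

We apply this to $d=\bar x_{t+1}-\bar x_t=A^\dagger(z_t-z_{t+1})$, for which $A_{\rm r}d=D_{\rm r}(z_t-z_{t+1})$. The column step is a damped projection of the error, so $\|z_t-z_{t+1}\|\le\|z_t-z^\star\|$. Since $23/\sqrt{29}<5$,
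$$\Phi(\bar x_{t+1}-x_t)\le\Phi(\bar x_t-x_t)+L\|z_t-z^\star\|.$$

Let $\theta=(1-1/\Lambda)^{1/2}$ and $\phi_t=(\mathbb E\,\Phi(\bar x_t-x_t)^2)^{1/2}$. Apply (7) to the row step, conditionally on everything up to and including $z_{t+1}$. With Minkowski's inequality and a), this gives
$$\phi_{t+1}\le\theta\big(\phi_t+L\sqrt K\,\theta^t\big).$$
As $\phi_0=0$, induction yields $\phi_t\le tL\sqrt K\,\theta^t$.

Finally, $A^\dagger z^\star=0$, so
$$\|x_t-A^\dagger b\|\le\Phi(\bar x_t-x_t)+\|A^\dagger\|\,\|z_t-z^\star\|.$$
Another use of Minkowski's inequality proves b). $\blacksquare$

## 3 Lower Bounds

By Corollary 2.6 b), with $P=40$ and a fixed absolute sample size, the damped iteration satisfies $\mathbb E\,\mathrm{RSE}_t\le3e^{-t/219}$ on every consistent system of rank two. Parts a) to c) below show that this fails when any one ingredient is removed.

Call a selection rule *residual-supported* if every block is a nonempty set of rows with nonzero current residual. This includes the sampling of RGDBEK and all greedy rules with a positive threshold.

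**Theorem 3.1.** *For each of the following statements there is a consistent system with unit rows for which it holds, starting from $x_0=0$.*

*a) (Exact projections.) Let $\kappa>1$ and let $m$ be even. The matrix has $m$ rows, rank two and condition number $\kappa$. Every residual-supported rule with $\omega=1$ gives*
$$\mathrm{RSE}_t=\Big(\frac{\kappa^2-1}{\kappa^2+1}\Big)^{2t}.$$

*b) (Row-norm sampling.) The matrix has $m\ge2$ rows and rank two. With blocks of $s$ rows sampled by their norms, and with arbitrary step lengths, $\mathrm{RSE}_t=1$ with probability at least $1-ts/m$.*

*c) (Fixed step lengths.) The matrix has $m\ge2$ rows and rank two. For every residual-supported rule, every fixed $\omega\in(0,1)$ and all $t\ge1$,*
$$\mathrm{RSE}_t\ge\tfrac14(m-1)\,\omega^2(1-\omega)^{2t-2}.$$

*d) (The additive term.) The matrix has rank $k+1$. Suppose that each update is a linear combination of rows whose residual is, or has been, nonzero. Then $\mathrm{RSE}_t\ge3/8$ for all $t\le k$.*

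*Proof.* In a) to c), let $a,a'\in\mathbb R^2$ be unit vectors with $\langle a,a'\rangle=c\in(0,1)$.

a) Take $m/2$ copies of each vector as rows, with $c=(\kappa^2-1)/(\kappa^2+1)$. The squared singular values are $m(1\pm c)/2$, so the condition number is $\kappa$.

Choose $x^\star\ne0$ orthogonal to $a'$. Only copies of $a$ can be selected. The projection makes the error orthogonal to $a$ and multiplies its norm by $c$. The roles of $a$ and $a'$ then alternate. At every iteration,
$$\|f-Mx_t\|^2=\tfrac m2(1-c^2)\|x^\star-x_t\|^2,$$
which proves the claim.

b) Take $m-1$ copies of $a$ and one copy of $a'$, with $c=1/2$. Choose $x^\star$ with $\langle a,x^\star\rangle=0$ and $\langle a',x^\star\rangle=1$. The iterate does not move until $a'$ is sampled. This happens within $t$ iterations with probability at most $ts/m$.

c) Use the system from b). Let $\alpha$ be the residual of a copy of $a$, and let $\alpha'$ be that of $a'$. According as the block contains only copies of $a$, only $a'$, or both, the pair $(\alpha,\alpha')$ becomes
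$$\big((1-\omega)\alpha,\ \alpha'-\tfrac\omega2\alpha\big),\qquad\big(\alpha-\tfrac\omega2\alpha',\ (1-\omega)\alpha'\big),\qquad\text{or}\qquad(1-\omega)(\alpha,\alpha').$$
The first step takes $(0,1)$ to $(-\omega/2,1-\omega)$. All three maps preserve $\alpha\le0\le\alpha'$, and each leaves $|\alpha|$ at least $1-\omega$ times its previous value. The claim follows from $\mathrm{RSE}_t\ge(m-1)\alpha^2$.

d) Define $M$ on $\mathbb R^{k+1}$ by
$$(Mv)_1=v_1,\qquad(Mv)_j=(v_j-2v_{j-1})/\sqrt5\quad(2\le j\le k+1),$$
and let $f=(1,0,\dots,0)^\top$. If $x_0,\dots,x_t$ are supported on the first $t$ coordinates, their residuals are supported on the first $t+1$ rows. Then $x_{t+1}$ is supported on the first $t+1$ coordinates. So the last coordinate of $x_t$ is zero for $t\le k$.

Put $g_1=1$ and $g_j=\sqrt5\,2^{1-j}$ for $j\ge2$. Telescoping gives $\langle g,Mv\rangle=2^{-k}v_{k+1}$. Hence $\langle g,f-Mx_t\rangle=1$ for $t\le k$. Since $\|g\|^2\le8/3$, we obtain $\|f-Mx_t\|^2\ge3/8$. $\blacksquare$

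On the system in d), Corollary 2.6 b) reaches $\mathbb E\,\mathrm{RSE}_t\le1/4$ in $O(k)$ iterations. So the order of the additive term is optimal in this class, even among methods with unlimited memory.

**Remark 3.2.** For $\eta=1/2$, the value used in the sequential experiments of [10], the seesaw is not confined to special matrices. After a column step, half of the columns have sampling probability zero. As long as the others have positive probability, sampling without replacement must select exactly those others. The column iteration of RGDBEK is then an alternating projection between two fixed blocks.

**Remark 3.3.** We have not used the convergence theorem in the arXiv version of [10]. Its constant $\mu$ equals one, so its stated factor is $1-\sigma_{\min}^2/\|A\|^2$. For $A=\mathbf I$, this would give $z_1=0$, which is false when $\eta<1$ and $b$ has no zero entry.

## 4 Lazy Averaging in Parallel RGDBEK

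In the parallel algorithm of [10], each of $P$ processes holds $d$ consecutive rows. Process $p$ samples $\eta d$ of them from its local residual and computes the minimum-norm correction $\delta^{(p)}$. The update is
$$x_{t+1}=x_t+\frac1P\sum_{p=1}^P\delta^{(p)}.\tag{13}$$
We consider this row iteration for a consistent system, with the column step switched off ($z_t=0$). Theorem 2.5 does not cover (13), whose solves are local and whose step length is fixed. The following example shows that the mechanism suggested in [10] can nevertheless give an arbitrarily large gain.

**Theorem 4.1.** *Let $P\ge2$ be an integer, let $\kappa^2\ge3$, and let $d$ be even with $\eta d$ an integer in $[2,d/2]$. There is a consistent system with $Pd$ unit rows and condition number $\kappa$ such that, starting from $x_0=0$:*

*a) with one process,*
$$\|x_t-x^\star\|^2\ge\Big(\frac{\kappa^2-1}{\kappa^2+1}\Big)^{2t}\|x^\star\|^2;$$

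*b) with $P$ processes,*
$$\mathbb E\|x_{2t}-x^\star\|^2\le\Big(1-\frac1{64P^3}\Big)^t\|x^\star\|^2 .$$

*Proof.* Take the direct sum of $P$ copies of the system in Theorem 3.1 a), each with $d$ rows. Here $c\ge1/2$.

With one process, the projection decouples over the copies. In each copy, the error is always orthogonal to $a$ or to $a'$. Each iteration therefore leaves its norm unchanged or multiplies it by $c$. This proves a).

With $P$ processes, each copy evolves separately with the fixed step $\omega=1/P\le1/2$. Call a block *mixed* if it contains both $a$ and $a'$. A mixed block multiplies the error of that copy by $1-\omega$, and no block increases its norm.

Let $\lambda\in[0,1]$ be the ratio of the smaller to the larger of the two residual magnitudes in a copy. By Remark 2.1, the block contains two independent draws. So it is mixed with probability at least
$$\frac{2\lambda^2}{(1+\lambda^2)^2}\ge\frac{\lambda^2}2 .$$
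If $\lambda\ge\omega/4$, this is at least $\omega^2/32$.

Otherwise, by symmetry and scaling, the two residuals are $(1,\alpha')$ with $|\alpha'|<\omega/4$. With probability at least $1/2$, the block contains a copy of $a$. Then either it is mixed, or the new residuals are $(1-\omega,\ \alpha'-\omega c)$. In the second case,
$$\tfrac12\le1-\omega\le1,\qquad\tfrac\omega4\le|\alpha'-\omega c|\le\tfrac58,$$
so the new ratio is at least $\omega/4$.

Thus, from any nonzero error, a mixed block occurs within two iterations with probability at least $\omega^2/64$. Since $(1-\omega)^2\le1-\omega$, two iterations multiply the expected squared error by at most $1-\omega^3/64$. Summing over the copies proves b). $\blacksquare$

One process therefore needs $\Omega(\kappa^2)$ iterations per digit, while $P$ processes need $O(P^3)$. For every fixed $P\ge2$, the ratio is unbounded as $\kappa\to\infty$.

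## 5 Conclusions

Residual sampling with exact projections can seesaw, because each projection erases the information that led to its block. Damping keeps that information in the residual. With the step length (3) and blocks of $O(k^2)$ rows, this removes the $k$ largest singular values from the convergence rate, without a preconditioner or stored directions. The rate extends to least-squares problems through the normalized matrices, and the additive cost of order $k$ is necessary for methods that use only violated rows.

Several questions remain open. We do not know whether blocks of nearly linear size in $k$ suffice. Theorem 3.1 c) forces only a logarithmic delay for a fixed step length, and we do not know whether a larger loss can occur. Smaller constants, inexact block solves and numerical tests are needed to judge the method at practical block sizes.
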